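\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\pop}[1]{\mathrm{#1}}
\newcommand{\kcal}{\mathcal{K}}
\newcommand{\aff}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\btau}{\bar\tau}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Linkage as a source of phylogenetic signal:\\
A cube-root law in the four-taxon case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Species trees are usually estimated from unlinked loci. We show that the linked gene trees of a recombining chromosome can be polynomially more informative than the same number of independent ones. Our test case is a four-taxon species tree with a short branch of length $t$ at depth $\tau\ge1$. We assume the sequentially Markov coalescent (SMC$'$), constant population size, infinitely many sites with known ancestral states, and a mutation-to-recombination ratio $\mu\ge1$. For small $t$, the optimal decay rate of the failure probability per unit of chromosome is
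$$\min\big\{t,\ t^2\max(\mu^{1/3},\,\mu^{1/2}\tau^{-1/4})\big\}$$
up to powers of $\ln(1/t)$. The cube-root term is attained without using terminal branch lengths. Without those lengths, unlinked loci of any size give at most $t^2$ per locus, up to such powers. When internal branch lengths are known exactly, we also show that a chromosome of length $O(n/t)$ suffices under the full coalescent with recombination, with no molecular clock, for any $n\ge4$ taxa whose internal and terminal branches have lengths at least $t$ and $1$.
\end{abstract}

\section{Introduction}

Because of incomplete lineage sorting, the genealogy of a set of species changes along the genome~\cite{DR09}. Most coalescent-based methods deal with this by sampling loci far enough apart to be independent. Recombination is then a nuisance. It limits the length of a locus~\cite{SG16}, and it can make standard methods inconsistent~\cite{HR22}.

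For unlinked loci, the cost of resolving a short branch of length $t$ is well understood. Roch~\cite{Roch13} computed the exponential decay rate of the failure probability for several methods, given error-free gene trees on three taxa. The rate is $t$ for maximum likelihood and for GLASS~\cite{MR10,LYP10}, which look for the most recent coalescence over all loci. It is of order $t^2$ for methods that average over loci. He asked what remains of this advantage once gene trees have to be estimated. Mossel and Roch~\cite{MR17} showed, for distance-based methods at a fixed depth, that loci of $k$ sites retain a factor $\sqrt k$. See also~\cite{DNR15,ZY21}. Their result extends to lineage-specific mutation rates shared by all loci~\cite{DMNR17}, while rates that vary across loci can destroy the gain~\cite{HR25}.

In all of this work, a gain over $t^2$ comes from comparing coalescence times at different loci, and each time is measured from the present. For an ancient divergence, that measurement runs through long terminal branches, whose mutational noise hides the differences of interest. One may therefore expect $t^2$ to be the limit for ancient short branches.

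We show that recombination offers a way around this limit. Neighboring gene trees share all their nodes but one. With four or more taxa, the shared nodes can be recognized from internal branch lengths alone. Coalescence times can then be compared by moving along the chromosome, without going back to the present. We prove three results, all for constant population size.
\begin{enumerate}
\item Given exact internal branch lengths, this idea recovers a species tree on $n\ge4$ taxa from a chromosome of length $O(n/t)$. This holds under the full coalescent with recombination and without a clock, provided the terminal branches last at least one coalescent unit (Theorem~\ref{thm:exact}).
\item From the same kind of data at unlinked loci, every method needs nearly $t^{-2}$ loci, already on four taxa (Theorem~\ref{thm:unlinked}).
\item Our main result (Theorem~\ref{thm:main}) treats infinite-sites sequence data on four taxa under the SMC$'$. It gives the optimal decay rate over all methods, up to powers of $\ln(1/t)$, uniformly in the depth $\tau\ge1$ and the mutation-to-recombination ratio $\mu\ge1$. However deep the branch, the rate is at least $\min\{t,t^2\mu^{1/3}\}$ up to such powers.
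\end{enumerate}

The sharing of nodes between neighboring trees is not a new observation. It is built into methods that infer and date ancestral recombination graphs~\cite{RHGS14,Wohns22}, and coalescent hidden Markov models have long been fitted to multispecies alignments~\cite{HCMS07}. The closest comparison of linked and unlinked loci that we know is by Johndrow and Palacios~\cite{JP19}. For testing population size histories, they found numerically that the two are about equally informative. To our knowledge, it has not been shown before that linkage can improve the order of the decay rate.

\section{Materials and Methods}

\subsection{Multispecies coalescent with recombination: Four-taxon case}
\label{sec:model}

All populations have the same size, and one haploid chromosome $[0,R]$ is sampled from each species. Time runs backwards. Units are chosen so that two lineages in a population coalesce at rate $1$, and each lineage recombines at rate $1$ per unit length. Mutations occur at rate $\mu$ per unit length, so $\mu$ is the ratio of the mutation and recombination rates.

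\paragraph{Species tree}
The species $\pop A,\pop B,\pop C,\pop D$ are sampled at time $-\tau$, where $\tau\ge1$. In the tree $S_{\pop{AB}}$, the populations $\pop A$ and $\pop B$ merge at time $-t$, with $0\le t\le1/2$. They are joined by $\pop C$ at time $0$ and by the outgroup $\pop D$ at time $1$. The trees $S_{\pop{AC}}$ and $S_{\pop{BC}}$ are obtained by permuting labels. The task is to decide among the three. We write $\P_t$ for the law under $S_{\pop{AB}}$. The law $\P_0$ is symmetric in $\pop A,\pop B,\pop C$.

\paragraph{Gene trees}
A gene tree $G$ has four terminal edges, two internal edges, and three internal vertices, which we call {\it nodes}. The time of a node is its {\it age}. An edge $e$ extends from time $e^-$ to time $e^+$, and a further lineage extends above the root. The multispecies coalescent $\pi_t$ gives $G$ the density
\begin{equation}\label{eq:msc}
\exp\Big(-\int\sum_{\pop X}\binom{k_{\pop X}(s)}{2}\,ds\Big),
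\end{equation}
where $k_{\pop X}(s)$ is the number of lineages in population $\pop X$ at time $s$. A node of negative age is called {\it early}. Under $S_{\pop{AB}}$, an early node necessarily joins $\pop A$ and $\pop B$.

\paragraph{Recombination}
In the full coalescent with recombination~\cite{Hudson83}, ancestral chromosomes merge and split within each population at the rates above. The SMC$'$~\cite{MC05,MW06} is its standard Markov approximation; see~\cite{WCH15} for its accuracy. Under the SMC$'$, the gene tree $G(x)$ at position $x$ is a stationary jump process with $G(0)\sim\pi_t$. At rate $1$ per unit of edge length, a lineage detaches from an edge $e$. It then coalesces at rate $1$ with each lineage of $G$ in its current population. Let $k_e(s)\in\{1,\ldots,4\}$ be the number of such lineages at time $s$. If it returns to $e$, nothing changes. For each other lineage $e'$ available at a time $z>e^-$, the subtree below $e$ is moved to $e'$ at time $z$ with rate density
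\begin{equation}\label{eq:rate}
q(G;e,z)=\int_{e^-}^{\min(e^+,z)}\exp\Big(-\int_u^z k_e(s)\,ds\Big)\,du .
\end{equation}
Such a jump deletes the node at the top of $e$, and a node of age $z$ is {\it born}. The other two nodes keep their ages. The intervals between jumps are called {\it segments}.

\paragraph{Data}
We use the infinite-sites model with known ancestral states. Given the gene trees, mutations fall on each edge $e$ of $G(x)$ as a Poisson process of intensity $\mu(e^+-e^-)\,dx$. The {\it full data} list the position of each mutation and the species that carry it. Neither the trees nor the jumps are observed.

The {\it reduced data} omit the mutations carried by a single species. Their law does not depend on the mutation rates in the four terminal populations, which may therefore vary arbitrarily between species and along the chromosome. To treat both cases at once, we set
$$\btau=\tau\ \text{ for full data},\qquad \btau=+\infty\ \text{ for reduced data}.$$

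\subsection{Chaining}

The internal edge lengths of a gene tree determine its node ages up to a common additive constant. Two consecutive trees share a pair of nodes, and the age difference of that pair appears in both. Generically no other difference does. Matching the differences therefore puts the two trees on the same time axis. We refer to the repetition of this step along the chromosome as {\it chaining}.

With sequence data, errors accumulate along a chain, so we cut the chromosome into windows. Within a window we chain, and we record which pair of species has the most recent coalescence. The pair recorded most often is returned. In the terminology of~\cite{Roch13}, this is GLASS within windows and $R^*$ across windows. The method runs in polynomial time and is specified in Appendix~\ref{app:upper}.

\subsection{Large-deviations approach}

Let $p(R)$ be the smallest failure probability that a method can guarantee under all three species trees. Methods may be randomized and may depend on $t$, $\mu$ and $\tau$. As in~\cite{Roch13}, we are interested in the decay rate $-\frac1R\ln p(R)$ for large $R$, although our bounds hold for every $R$. Throughout,
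$$\Lambda=\ln(1/t).$$

A chromosome of length $R$ has $O(R)$ jumps on average. Its natural unlinked counterpart is thus a set of about $R$ independent loci of unit length. Up to constant factors, the two contain the same number of gene trees and the same amount of sequence.

\section{Results}

The proofs are collected in the appendix.

\subsection{A separation result}

We begin with error-free gene trees. The first theorem concerns any number of taxa and uses the full coalescent with recombination.

\begin{theorem}[Exact internal branch lengths]\label{thm:exact}
Let $S$ be a binary species tree on $n\ge4$ taxa with constant population size. Suppose its terminal branches have length at least $1$ and its internal branches have length at least $t\le1$. Give each ancestral population its own unknown positive mutation rate. Suppose that at each $x\in[0,R]$ we observe the rooted gene tree topology and its internal edge lengths, in expected mutations. Under the full coalescent with recombination, chaining followed by GLASS returns the rooted topology of $S$ with probability at least $1-O(n/(tR))$.
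\end{theorem}

Unlinked loci cannot match this. We return to the four-taxon model.

\begin{theorem}[Unlinked loci]\label{thm:unlinked}
Consider $L$ independent non-recombining loci, each with total mutation rate $\theta>0$. For $t$ below an absolute constant, every method fails under one of the three species trees with probability at least $\frac14\exp(-\Lambda^4\Psi_0L)$, where
$$\Psi_0=\min\Big\{t,\ t^2\max\big(1,\sqrt{\theta/\btau}\big)\Big\}.$$
The same holds with $\Psi_0=t^2$ if the data are the exact rooted topologies and internal edge lengths.
\end{theorem}

So internal branch lengths resolve the short branch from about $1/t$ linked gene trees, whereas about $1/t^2$ independent ones are needed.

\subsection{Decay rates}

Our main result determines how much of this gain survives estimation error.

\begin{theorem}[Recombining chromosome]\label{thm:main}
There are absolute constants $t_0,c,K>0$ with the following property. In the four-taxon SMC$'$ model of Section~\ref{sec:model}, with full or reduced data, let
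$$\Psi=\min\Big\{t,\ t^2\max\big(\mu^{1/3},\ \mu^{1/2}\,\btau^{-1/4}\big)\Big\}.$$
Then for all $0<t\le t_0$, $\mu\ge1$, $\tau\ge1$ and $R>0$,
$$c\,\exp\big(-\Lambda^{K}\,\Psi R\big)\ \le\ p(R)\ \le\ c^{-1}\exp\big(-\Lambda^{-K}\,\Psi R\big).$$
\end{theorem}

Table~\ref{tab:rates} compares the two theorems. Reduced data always fall in its first row.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Regime & Linked (optimal) & Unlinked (at most) & Ratio\\
\hline
$\mu\le\btau$ & $t^2\mu^{1/3}$ & $t^2$ & $\mu^{1/3}$\\
$\btau\le\mu\le\btau^{3/2}$ & $t^2\mu^{1/3}$ & $t^2\mu^{1/2}\btau^{-1/2}$ & $\btau^{1/2}\mu^{-1/6}$\\
$\mu\ge\btau^{3/2}$ & $t^2\mu^{1/2}\btau^{-1/4}$ & $t^2\mu^{1/2}\btau^{-1/2}$ & $\btau^{1/4}$\\
\hline
\end{tabular}
\caption{Decay rates up to powers of $\Lambda$, before they saturate at $t$. The unlinked loci have unit length, so $\theta=\mu$.}\label{tab:rates}
\end{table}

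\section{Discussion}

The exponents can be understood informally. A branch of length $t$, seen with time resolution $\delta\ge t$, gives a rate $t^2/\delta$. A chain of length $w$ accumulates an error $\sqrt{w/\mu}$, and it must then be anchored in time. One anchor is the most recent node of the chain, which lies about $1/w$ above the speciation event. Balancing the two errors gives $w=\mu^{1/3}$. The other anchor is the terminal branches, which have error $\sqrt{\tau/(\mu w)}$ after averaging over the chain. Balancing now gives $w=\sqrt\tau$. The better anchor yields
\begin{equation}\label{eq:scales}
w=\min\big(\mu^{1/3},\sqrt{\btau}\big),\qquad \delta=\sqrt{w/\mu},\qquad \Psi=\min\{t,\,t^2/\delta\}.
\end{equation}
The lower bound on $p(R)$ shows that no other feature of the data improves the exponents.

For bounded $\tau$ and full data, chains have bounded length and we find the square-root gain of~\cite{MR17}. Linkage starts to matter when the branch is deep, or when the terminal branches cannot be trusted. For example, with reduced data and $\mu=t^{-3/2}$, a chromosome carrying about $t^{-3/2}$ gene trees is enough. Unlinked loci of any length must number about $t^{-2}$. At $\mu=t^{-3}$ the chromosome attains the error-free rate $t$ of~\cite{Roch13}, up to logarithms, at every depth.

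These are statements about exponents. We have not optimized the powers of $\Lambda$, and they are too large for numerical predictions. The gain also requires $\mu$ to be large, so it is most relevant to organisms or genomic regions with little recombination. The comparison in Table~\ref{tab:rates} is at an equal number of gene trees. It does not say that a fixed amount of sequence is best taken from a single region.

Several questions remain. Theorem~\ref{thm:main} is proved for the SMC$'$ and four taxa, and we do not know whether the same exponents hold under the full coalescent with recombination. Recurrent mutation on long terminal branches would add noise to the internal edge lengths, and the infinite-sites model ignores it. Finally, with three taxa consecutive trees share only one node, and our matching step is ambiguous. Whether linkage still helps by a polynomial factor in that case is open.

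\appendix

\section{Proofs}

\subsection{Exact internal branch lengths: Theorem~\ref{thm:exact}}

\paragraph{Chaining}
Assign to each point of the species tree a height $y$, its signed mutational distance from the root of $S$. Heights increase towards the past. The observed length of an internal gene tree edge is the difference between the heights of its ends. Each gene tree thus gives the heights of its nodes up to an additive constant.

The ancestral recombination graph has finitely many events. Given their order, types and populations, their times have a joint density. Hence, almost surely, an equality $y_u-y_v=y_{u'}-y_{v'}$ between coalescence events with $u\ne v$ forces $(u,v)=(u',v')$. Consecutive gene trees differ by moving one subtree, so they share at least $n-2\ge2$ nodes. Matching differences identifies these nodes. We obtain the heights of all nodes of all gene trees, up to one common constant.

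\paragraph{GLASS}
For species $i,j$, let $m_{ij}$ be the least height of their most recent common ancestor over $x\in[0,R]$. Apply single-linkage clustering to $(m_{ij})$. For each internal branch of $S$, fix one species in each of the two clades immediately below it. Suppose that each such pair coalesces within its branch at some position.

We argue as in~\cite{MR10}. Fix an internal branch, and join $i$ to $j$ whenever $m_{ij}$ is less than the height of the top of that branch. By induction the clade below the branch is connected, and none of its species is joined to a species outside it. So every clade of $S$ is a cluster, and $S$ is recovered. It remains to show that a given pair fails to coalesce in its branch with probability $O(1/(tR))$.

\paragraph{Second moment}
Measure time from the present. Follow the ancestry of the pair at two positions $x,x'$ at distance $r\ge1$. Let $Y(s)\le2$ be the number of ancestors that carry ancestral material at both positions. Recombination decreases $Y$ at rate $rY$, and coalescence increases it at rate at most $4$. Therefore
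$$\tfrac{d}{ds}\E Y\le4-r\,\E Y,\qquad \tfrac{d}{ds}\P[Y=2]\le4\,\E Y-2r\,\P[Y=2].$$
The first inequality gives $\E Y(s)=O(1/r)$ for $s\ge1/2$. The second then gives $\P[Y(s)=2]=O(r^{-2})$ for $s\ge1$.

Let the branch begin at time $s_0\ge1$, and let $I_x(s)$ indicate that the pair has not coalesced at $x$ by time $s$. After $s_0$, each $I_x$ drops to $0$ at rate $1$. The product $I_xI_{x'}$ drops at rate $2$ unless $Y=2$, in which case it drops at rate $1$. Thus
$$\tfrac{d}{ds}\E[I_xI_{x'}]\le-2\,\E[I_xI_{x'}]+O(r^{-2}),$$
and the covariance of $I_x$ and $I_{x'}$ at time $s_0+t$ is at most $O(t/r^2)$.

There are $M\ge R$ integer positions in $[0,R]$. The number of them that have coalesced by time $s_0+t$ has mean at least $Mt/2$ and variance $O(Mt)$. Chebyshev's inequality and a union bound over the branches finish the proof.\qed

\subsection{Preliminaries}

From now on $t$ is below a sufficiently small absolute constant. All implied constants are absolute, $c$ denotes a positive constant, and $o(1)$ refers to $t\to0$. We write $x\lesssim y$ if $x\le\Lambda^{O(1)}y$. An event is {\it negligible} if its probability is $O(t^m)$ for every fixed $m$, uniformly in the other parameters.

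\paragraph{Hellinger distance}
For finite measures let $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. The affinity of two probability measures is $\aff=1-H^2/2$. It can only increase when information is discarded. Any test between the two measures errs under one of them with probability at least $\aff^2/4$. Writing $|\nu|$ for total mass, we have
\begin{equation}\label{eq:h1}
H\Big(\nu_0+\sum_{j\ge1}\nu_j,\,P\Big)\le H(\nu_0,P)+\sum_{j\ge1}H(P+\nu_j,P),
\end{equation}
\begin{equation}\label{eq:h2}
H^2(P+\nu,P)\le|\nu|,\qquad\text{and}\qquad H^2(P+\nu,P)\le\rho\,|\nu|\ \text{ if }\nu\le\rho P .
\end{equation}
The first follows from the triangle inequality and the concavity of the square root. The second follows from $(\sqrt{x+y}-\sqrt x)^2\le\min(y,y^2/x)$. We will use them to treat early nodes as a sparse perturbation of $\P_0$, a viewpoint due to~\cite{MR17}.

\paragraph{Poisson processes}
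For a Poisson process of intensity $m$, and a function $g$ with $|g|\le B$ and $\int g^2dm\le Q$, Bernstein's inequality states that
\begin{equation}\label{eq:bern}
\P\Big[\Big|\sum g-\int g\,dm\Big|\ge y\Big]\le2\exp\Big(-\frac{y^2}{2Q+By}\Big).
\end{equation}
The log-likelihood ratio of intensity $(1+\eps)m$ to intensity $m$ is $\sum\ln(1+\eps)-\int\eps\,dm$. Suppose that
\begin{equation}\label{eq:small}
\sup|\eps|\le\Lambda^{-2}\qquad\text{and}\qquad\int\eps^2\,dm\le\Lambda^{-2}.
\end{equation}
Under $m$, the mean of the log-likelihood ratio is then at least $-\Lambda^{-2}$. By~\eqref{eq:bern}, the likelihood ratio is at least $1/e$ outside a negligible event.

We also use Mecke's formula~\cite{LP17}: a Poisson process conditioned to contain a given point is distributed as the original process with that point added.

\paragraph{The tree process}
Let $\kcal$ be the set of gene trees with all ages in $[2,3]$. The nodes of $G(0)$ are called {\it initial}, and are treated as born at position $0$. A path is {\it tame} if:
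\begin{itemize}
\item all ages are at most $\Lambda^3$;
\item every node persists over a length at most $\Lambda^3$;
\item every unit interval contains at most $\Lambda^4$ jumps.
\end{itemize}

Since $k_e\ge1$, we have $q(G;e,z)\le\min(1,\exp(e^+-z))$. There are at most $24$ pairs $(e,e')$ at any time $z$. So if the root has age $z_0$, nodes of age $z$ are born with rate density at most $24\min(1,\exp(z_0-z))$, and the total jump rate is $O(z_0+2)$. By thinning, we may assume that the births of age at most $\Lambda^3$ are among the points of a Poisson process $\Pi$ of intensity $24$ on $[0,\infty)\times[-t,\Lambda^3]$, independent of $G(0)$.

The next lemma gives the crude mixing bound that we need. For a study of forgetting under the sequentially Markov coalescent, see~\cite{Ter26}.

\begin{lemma}\label{lem:basic}
The following hold under $\P_t$ and under $\P_0$.
\begin{enumerate}
\item[(i)] The multispecies coalescent is a reversible law for the process.
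\item[(ii)] There is a probability measure $\zeta$ on $\kcal$, with absolutely continuous ages, such that $\P[G(1)\in\cdot\,|\,G(0)]\ge c\,\zeta(\cdot)$ for every $G(0)$.
\item[(iii)] Started at stationarity or in $\kcal$, the path on $[0,t^{-2}]$ is tame outside a negligible event.
\end{enumerate}
\end{lemma}

\noindent{\it Proof.}
(i) Because $\binom k2+k=\binom{k+1}2$, the product of~\eqref{eq:msc} and the integrand of~\eqref{eq:rate} is the expression~\eqref{eq:msc} for $G$ together with the detached lineage. The reverse move gives the same graph.

(ii) Take a leaf $i\ne\pop A$. From any tree, $i$ is moved onto the ancestral line of $\pop A$ at age $z\in[2,3]$ with rate density at least $c$. To see this, keep only $u\in[-1,-1/2]$ in~\eqref{eq:rate}. On the other hand, if the subtree spanned by a set of leaves has root age at most $3$, it changes at rate $O(1)$, since only edges with $e^+\le3$ can affect it.

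Suppose that the subtree spanned by a set $J$ containing $\pop A$ has root age at most $3$. Let $i\notin J$ and $B\subseteq[2,3]$. Let $f(x)$ be the probability that this subtree is unchanged on $[0,x]$ and that, in the restriction of $G(x)$ to $J\cup\{i\}$, leaf $i$ is attached to the line of $\pop A$ at an age in $B$. Then
$$f'\ge c|B|\big(e^{-O(x)}-f\big)-O(f),$$
so $f(1/3)\ge c'|B|$. Apply this three times, starting from $J=\{\pop A\}$ and adding $\pop B,\pop C,\pop D$ in turn. This gives (ii), with three independent uniform ages under $\zeta$.

(iii) By (ii), each unit step has conditional probability at least $c$ of ending in $\kcal$ with all three nodes replaced. Outside a negligible event, such a step occurs in every stretch of length $\Lambda^2$. This bounds the persistence of nodes.

The increases of the root age are dominated by a compound Poisson process with rate $24$ and standard exponential jumps. In particular the process does not explode. Outside a negligible event, these increases total at most $\Lambda^3/2$ over every stretch of length $2\Lambda^2$, and the initial root age is at most $\Lambda^2$. This bounds the ages. The jump rate is then $O(\Lambda^3)$, and a Poisson tail bound controls the number of jumps.\qed

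\begin{lemma}\label{lem:early}
Under $\P_t$, consider a tree with no early node. Early nodes are born at a rate $\lambda\in[t,2t]$ that does not depend on the tree. Every other jump has between $e^{-t}$ and $1$ times its rate under $\P_0$, and the sum of these rates changes by at most $2t$.

Let $\mathcal N$ be the event that no early node appears on $[0,W]$. Then $\P_t[\mathcal N]=e^{-t-\lambda W}$. The law of the path given $\mathcal N$ has affinity at least $e^{-t^2W}$ with $\P_0$, and also with the corresponding conditional law under $S_{\pop{AC}}$.
\end{lemma}

\noindent{\it Proof.}
An early node is born by moving $\pop A$ to $\pop B$, or $\pop B$ to $\pop A$, at an age in $(-t,0)$. For these moves~\eqref{eq:rate} does not depend on the tree, and it lies between $e^{-t}(1-e^{t-\tau})\ge1/2$ and $1$.

The other jumps depend on $t$ only through the rate at which lineages detached from $\pop A$, or from $\pop B$, reach time $0$. For each of the two leaves this rate is
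$$\kappa_t=\int_{-\tau}^0e^{u-\min(t,-u)}\,du\in[e^{-t}\kappa_0,\kappa_0],\qquad\kappa_0\le1 .$$
This proves the first part.

The initial tree has no early node with probability $e^{-t}$, and it then has law $\pi_0$. Since $\lambda$ is constant, conditioning on $\mathcal N$ simply removes the early births. The resulting path is a function of three Poisson clocks, one for each of $\pop A,\pop B,\pop C$, and of further randomness that does not depend on the species tree. Each clock has rate $\kappa_t$ or $\kappa_0$. In either comparison two clocks differ, and each has affinity $\exp(-W(\sqrt{\kappa_0}-\sqrt{\kappa_t})^2/2)\ge e^{-t^2W/8}$.\qed

\subsection{Unlinked loci: Theorem~\ref{thm:unlinked}}

Let $P_t$ be the law of the data at one locus. Then $P_t=e^{-t}P_0+\nu$, where $\nu$ comes from trees with an early node and $|\nu|\le t$. Put $\sigma=\Lambda^{-3}\min(1,\sqrt{\btau/\theta})$, or $\sigma=\Lambda^{-3}$ in the case of exact internal lengths.

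Suppose that $\sigma\ge t$. Given a tree with an early node, add to all three ages a uniform random $s\in[\sigma,2\sigma]$. The new tree has no early node. Its density under $\pi_0$ is within a constant factor of the original density under $\pi_t$, because the integrands in~\eqref{eq:msc} differ on a set of measure $O(\sigma)$. Internal edges are unchanged. For full data, each terminal edge has length at least $\tau/2$ and changes by at most $2\sigma$, so~\eqref{eq:small} holds. Thus, outside a negligible event, the likelihood of the data drops by at most a factor $e$.

A given new tree arises only from values of $s$ in an interval of length $t$. Hence $\nu\le O(t/\sigma)P_0$ after removing a negligible mass. By~\eqref{eq:h1} and~\eqref{eq:h2},
$$H^2(P_t,P_0)=O\big(\min(t,t^2/\sigma)\big)=O(\Lambda^3\Psi_0).$$
If $\sigma<t$, the same bound follows from $|\nu|\le t$. By symmetry and the triangle inequality, the affinity between $S_{\pop{AB}}$ and $S_{\pop{AC}}$ is at least $1-O(\Lambda^3\Psi_0)$ per locus. Affinities multiply over independent loci, which gives the theorem.\qed

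\subsection{Recombining chromosome: upper bound on $p(R)$}
\label{app:upper}

We use the notation~\eqref{eq:scales}. Note that $1\le w\le1/\delta$ and $\mu\delta^2=w$. If $\delta<t$, we discard mutations at random to lower $\mu$ until $\delta=t$, which does not change $\Psi$. So we assume $\delta\ge t$, and $\Psi=t^2/\delta$.

\paragraph{From one window to many}
Suppose that a rule assigns scores $Y_{\pop{AB}},Y_{\pop{AC}},Y_{\pop{BC}}\in[0,1]$ to a window of length $W$. Suppose that it treats $\pop A,\pop B,\pop C$ symmetrically, and that
$$\E_t[Y_{\pop{AB}}-Y_{\pop{AC}}]\ge\beta\ge t^2 .$$
Apply it to windows separated by gaps of length $\Lambda^2$, and return the pair with the largest total score. By Lemma~\ref{lem:basic}(ii), the conditional mean of $Y_{\pop{AB}}-Y_{\pop{AC}}$ given the earlier windows is at least $\beta/2$. The same holds with $\pop{BC}$ in place of $\pop{AC}$. Azuma's inequality gives
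\begin{equation}\label{eq:azuma}
p(R)\le2\exp\Big(-c\beta^2\Big\lfloor\frac{R}{W+\Lambda^2}\Big\rfloor\Big).
\end{equation}

If $\delta>\Lambda^{-41}$, counting site patterns suffices. Take $W=1$ and lower $\mu$ to $1$. Let $N_{\pop{AB}}$ count the mutations carried by $\pop A$ and $\pop B$ but not $\pop C$, and define the other counts likewise. The mean of $N_{\pop{AB}}-N_{\pop{AC}}$ is the difference between the mean coalescence times of the two pairs, which is $t$. The counts have bounded second moments, and they exceed $\Lambda^5$ with negligible probability. So the scores $Y=\min(N/\Lambda^5,1)$ achieve $\beta=t/(2\Lambda^5)$, and~\eqref{eq:azuma} gives the desired bound.

From now on $\delta\le\Lambda^{-41}$. Set
$$W_0=\Lambda^{-40}/\delta,\qquad w'=\min(w,W_0),\qquad W=w'\lfloor W_0/w'\rfloor .$$
Then $W\ge W_0/2\ge\Lambda/2$ and $tW\le\Lambda^{-40}$. We construct a rule with $\beta=tW/4$, which proves the desired bound by~\eqref{eq:azuma}.

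\paragraph{The rule}
Cut the window into {\it blocks} of length $w'$. If there is more than one block, then $w<1/\delta$, so the data are full and $w'=w=\sqrt\tau$. Cut each block into {\it bins} of length $b=\Lambda^{-14}/w'$, ignoring a final partial bin. Let $\eta=\Lambda^{10}\delta$ and $m=\lceil\Lambda^4\rceil+1$. Split the mutations at random into two independent halves. In each block, proceed as follows.
\begin{enumerate}
\item {\it Bin estimates.} For each bin and each set of two or three species, divide the number of first-half mutations carried by exactly that set by $\mu b/2$. This gives a vector of estimated internal edge lengths. Vectors are compared in the supremum norm.

\item {\it Segmentation.} Call a bin {\it certified} if it and the $m$ bins on each side lie in the block and have vectors within $2\eta$ of one another. List the certified bins in order, and cut the list wherever two consecutive vectors differ by more than $2\eta$. Let $J_1,\ldots,J_r$ be the convex hulls of the pieces. Reject the block unless consecutive certified bins are within distance $1$, and
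$$\sum_i|J_i|\ge w'/2,\qquad\sum_i1/|J_i|\le2\Lambda^9w' .$$

\item {\it Matching.} Read a tree for $J_i$ from the entries exceeding $2\eta$ in the vector of its first bin. Look for ordered pairs of nodes in the trees of $J_i$ and $J_{i+1}$ whose estimated age differences agree within $4\eta$. Identify two such pairs, and let $u_i$ be one of the identified nodes. Reject the block if some tree or match does not exist. Let $u_0$ be the root of the first tree.

\item {\it Chaining.} Re-estimate the internal edge lengths on each $J_i$, dividing the second-half counts by $\mu|J_i|/2$. Write $z_v$ for the age of a node $v$. For $v$ in the tree of $J_i$, estimate
$$z_v-z_{u_0}=(z_{u_1}-z_{u_0})+\cdots+(z_v-z_{u_{i-1}})$$
by writing the $j$th term as a signed sum of internal edge lengths on $J_j$.

\item {\it Anchoring, only if there are several blocks.} Let $v_i$ be the parent of leaf $\pop D$ on $J_i$. Count the second-half mutations in $\bigcup J_i$ carried by $\pop D$ alone, and divide by $\frac\mu2\sum|J_i|$. This estimates the average of $\tau+z_{v_i}$ with weights $|J_i|$. Combine it with Step 4 to estimate $\tau+z_v$ for every node $v$.
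\end{enumerate}
Among the nodes of the trees in accepted blocks, take the one with the smallest estimate. If its clade is $\pop{AB}$, $\pop{AC}$ or $\pop{BC}$, give that pair score $1$. All other scores are $0$. Ties and arbitrary choices are resolved uniformly at random, so the rule is symmetric.

\paragraph{Accepted blocks are correct}
Let $\gamma=100\eta$. Call the path {\it separated} if
$$\big|(z_u-z_v)-(z_{u'}-z_{v'})\big|>\gamma$$
whenever $(u,v)$ and $(u',v')$ are different ordered pairs of distinct nodes, all appearing within an interval of length $2$. Taking $(u',v')=(v,u)$ shows that all internal edges are then longer than $\gamma/2$.

Assume that the path is tame and separated. Call a bin {\it pure} if it contains no jump. On a pure bin, the estimates of Step 1 are unbiased with variance $O(\Lambda^{17}\delta^2)$, and one mutation contributes $O(\Lambda^{14}\delta^2)$. By~\eqref{eq:bern}, they are all within $\eta$ of the truth outside a negligible event. Assume this as well.

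Consider two pure bins within distance $1$ whose vectors are within $2\eta$. Their true vectors are within $4\eta$. So the two trees have the same clades and, by separation, the same nodes. There is then no jump between the bins, since the node born at the last such jump would belong to only one of the trees.

By tameness, a certified bin has a pure bin among the $m$ bins on each side. It is therefore pure itself. It follows that the tree is constant on each $J_i$, and that Step 3 reads its topology correctly. Each age difference is estimated within $2\eta$, so by separation two pairs match exactly when they are the same pair of nodes.

Now condition on the path and on the first half of the mutations. The estimates of Step 4 are unbiased. Their variance is
$$O\Big(\frac{\Lambda^3}{\mu}\sum_i\frac1{|J_i|}\Big)=O(\Lambda^{12}\delta^2),$$
and one mutation contributes $O(\Lambda^9\delta^2)$. The normalized count in Step 5 has variance $O((\tau+\Lambda^3)/(\mu w))=O(\Lambda^3\delta^2)$, because $\tau=w^2$, and one mutation contributes $O(\delta^2)$. By~\eqref{eq:bern}, outside a negligible event, all ages in accepted blocks are estimated within
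$$\xi=\Lambda^9\delta,$$
up to one additive constant common to the whole window.

\paragraph{Good blocks are accepted}
Call a block {\it good} if the reciprocals of the lengths of its segments, truncated at the ends of the block, sum to at most $\Lambda^9w'$. Every segment of a good block has length at least $\Lambda^5b$. All its bins are certified, except possibly $m+2$ at each end. So each segment contains exactly one $J_i$, which covers at least half of it. Consecutive segments share two nodes, so the matches exist and the block is accepted.

\paragraph{Early nodes win the vote}
Suppose, in addition, that an early node is born in a good block and that no node in the window has age in $[0,2\xi]$. The node with the smallest estimate then has age below $2\xi$. It is therefore early, and $Y_{\pop{AB}}=1$. We deduce that
\begin{equation}\label{eq:miss}
\P_t[\mathcal N^c,\ Y_{\pop{AB}}=0]=o(tW).
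\end{equation}

Indeed, we may ignore negligible events, and also the event that $G(0)$ has an early node, which has probability at most $t$. The expected number of points of $\Pi$ with negative age in the window is $24tW$. By Mecke's formula, it is enough to add such a point at a uniform position and to check that each of the following has probability $o(1)$. In each case we bound an event that involves only $\Pi$ and $G(0)$. We use that the three initial ages have a bounded joint density.
\begin{enumerate}
\item {\it The path is tame but not separated.} Then at most four points of $\Pi$ or initial nodes, with positions within $O(\Lambda^3)$ of one another, bring one of finitely many nonzero integer linear forms in their ages within $\gamma$ of $0$. The coefficients sum to zero, so the form involves an age other than that of the added point. Integrating over this age first gives a factor $O(\gamma)$. The remaining ages and positions contribute $O(\Lambda^{24}W)$. The probability is $O(\Lambda^{24}W\gamma)=O(\Lambda^{-6})$.

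\item {\it The path is tame but the block of the added point is not good.} Consider the ends of this block and the positions of all points in it. For $r<1$, the expected number of pairs of them at distance in $dr$ is $O(\Lambda^6w')\,dr$. So a distance below $\Lambda^{-9}/w'$ occurs with probability $O(\Lambda^{-3})$. The reciprocals of the other distances below $1$ have expected sum $O(\Lambda^7w')$. Segments of length at least $1$ contribute at most $w'$. By Markov's inequality the probability is $O(\Lambda^{-2})$.

\item {\it The path is tame and some age lies in $[0,2\xi]$.} This has probability $O(\Lambda^6W\xi)=O(\Lambda^{-25})$.
\end{enumerate}
This proves~\eqref{eq:miss}.

\paragraph{Decay rate}
By Lemma~\ref{lem:early}, $\P_t[\mathcal N^c]\ge tW/2$, and the law of the path given $\mathcal N$ is within $O(t\sqrt W)$ of $\P_0$ in total variation. Under $\P_0$ the difference $Y_{\pop{AB}}-Y_{\pop{AC}}$ has mean zero. Since $W\to\infty$,
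$$\E_t[Y_{\pop{AB}}-Y_{\pop{AC}}]\ \ge\ \tfrac12tW-o(tW)-O(t\sqrt W)\ \ge\ \tfrac14tW .$$
This completes the proof of the upper bound in Theorem~\ref{thm:main}.\qed

\subsection{Recombining chromosome: lower bound on $p(R)$}

We bound from below the affinity between the data under $S_{\pop{AB}}$ and under $S_{\pop{AC}}$. By Lemma~\ref{lem:early}, it is at least $e^{-t-3tR}$ even if the whole path is revealed. This proves the bound when $\delta\le\Lambda^{K_0}t$, for any fixed $K_0$. So assume $\delta>\Lambda^{K_0}t$, where $K_0\ge20$ is chosen below. In particular $tw\le\Lambda^{-20}$.

\paragraph{Reduction to one window}
Start the process at a tree in $\kcal$. Let $X$ be the first integer $x\ge w$ with $G(x)\in\kcal$. Let $Q_t$ be the law, under $\P_t$, of the {\it observation} consisting of $X$, $G(X)$ and the data on $[0,X]$.

\begin{lemma}\label{lem:window}
Uniformly in the starting tree and in $K_0\ge20$, we have $H^2(Q_t,Q_0)\lesssim t^2w/\delta$.
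\end{lemma}

We first show that the lemma implies the bound. By symmetry and the triangle inequality, one observation has affinity at least $1-a$ between the two species trees, where $a=\Lambda^{O(1)}t^2w/\delta$. Since $t^2w/\delta\le(t/\delta)^2$, we can choose $K_0$ so that $a\le1/2$.

Reveal $G(0)$. On $\kcal$, its laws under the two species trees both equal $e^{-t}\pi_0$, and they have mass at least $c$. If $G(0)\in\kcal$, reveal $\lceil R/w\rceil$ successive observations, each starting where the previous one ended. Together they determine the data on $[0,R]$. By the strong Markov property, integrating out the observations from last to first,
$$\aff\ \ge\ c\,(1-a)^{\lceil R/w\rceil}\ \ge\ \tfrac c2\,e^{-2aR/w}.$$
Since $a/w\lesssim\Psi$, this gives the lower bound in Theorem~\ref{thm:main}.

It remains to prove Lemma~\ref{lem:window}. The idea is to hide an early node by raising it together with the surrounding nodes, by amounts that taper off towards the ends of the window.

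\paragraph{Paths without early nodes}
Describe a path $\omega$ on $[0,X]$ by the value of $X$, the sequence of moves $(e,e')$, and the position $x_v$ and age $z_v$ of each node $v$ that is born. Its density $f_t(\omega)$ is the product of the rates~\eqref{eq:rate} of its jumps, multiplied by $\exp(-\int_0^X\bar q(G(x))\,dx)$, where $\bar q$ is the total jump rate. By Lemma~\ref{lem:basic}, we may discard a negligible mass and consider only tame paths with $X\le w+\Lambda^3$.

On such a path with no early node, Lemma~\ref{lem:early} gives $|\ln(f_t/f_0)|=O(t\Lambda^4X)=O(\Lambda^7tw)$. The corresponding part $\nu_0$ of $Q_t$ therefore satisfies
\begin{equation}\label{eq:reg}
H^2(\nu_0,Q_0)\lesssim t^2w^2\le t^2w/\delta .
\end{equation}

\paragraph{Definitions}
Call two nodes {\it neighbors} if one is in the tree just before the other is born. Two nodes of a common tree are either neighbors or both initial. For a non-initial node $v$, let $h_v$ be the least of $1$, $|z_v-2|$, $|z_v-3|$, and the distances from $z_v$ to the three ages present just before its birth. Put $V=\sum_v1/h_v$.

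Let $\psi_v=0$ if $v$ belongs to $G(0)$ or $G(X)$. Otherwise let
$$\psi_v=1+\min(x_v,X-x_v).$$
These weights do not depend on the ages. Since nodes persist for at most $\Lambda^3$ and $X\le w+\Lambda^3$, we have:
\begin{enumerate}
\item[(a)] $|\psi_u-\psi_v|\le3\Lambda^3$ for neighbors $u,v$;
\item[(b)] $\psi_v\le3\Lambda^3$ if $v$ is present at some position in $[w,X]$;
\item[(c)] $\psi_v\le3\Lambda^3w$ for every $v$.
\end{enumerate}

Early nodes have $\psi_v\ge1$, because $G(0),G(X)\in\kcal$. Say that a path with an early node is in {\it class} $(i,j)$, for integers $i,j\ge0$, if
$$2^i\le\min_{v\text{ early}}\psi_v<2^{i+1},\qquad 2^j\le\max(1,V/w)<2^{j+1}.$$
Let $\nu_{ij}$ be the corresponding part of $Q_t$.

\paragraph{Mass of a class}
We claim that, for $2^j\le t^{-3}$,
\begin{equation}\label{eq:mass}
\sum_{j'\ge j}|\nu_{ij'}|\lesssim t\,2^{i-j}.
\end{equation}
On these classes, $\Pi$ has a point of negative age with position in $[0,2^{i+1}]\cup[w-2^{i+1},w+\Lambda^3]$. The expected number of such points is $\lesssim t2^i$. This settles the case $j=0$.

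For $j\ge1$ we also have $V\ge2^jw$. On a tame path,
$$V\le\sum_v\Big(1+\sum_u\frac1{|z_v-z_u|}+\sum_z\frac1{|z_v-z|}\Big).$$
Here $v$ ranges over the points of $\Pi$ with position at most $w+\Lambda^3$, and $u$ over the other points with position within $\Lambda^3$ of $x_v$. The variable $z$ ranges over $2$, $3$ and the three initial ages. Truncate each term at $2^jw$. If $V\ge2^jw$, the truncated sum is still at least $2^jw$.

The integral of $\min(1/|z|,2^jw)$ over $|z|\le2\Lambda^3$ is $O(\Lambda)$. Hence the truncated sum has expectation $\lesssim w$. This remains true after adding a point of negative age, since its age is at distance at least $2$ from the five fixed values of $z$. Mecke's formula and Markov's inequality give~\eqref{eq:mass}.

\paragraph{Raising a path}
Fix a class $(i,j)$, and set
$$\sigma=\Lambda^{-30}\,\frac{\delta}{2^jw},\qquad \rho=\frac{t}{2^i\sigma}.$$
Suppose for now that $\rho\le1$. For $\omega$ in the class and $s\in[\sigma,2\sigma]$, let $\omega^s$ have the same moves and positions as $\omega$, and ages $z_v+s\psi_v$.

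Every early node rises by at least $2^i\sigma\ge t$, so $\omega^s$ has no early node. Ages only increase, so every coalescence remains permitted by the species tree. By (a), the age difference of two neighbors changes by at most $6\Lambda^3\sigma$. This is $O(\Lambda^{-27})\min_vh_v$, because $\sigma V\le2\Lambda^{-30}$. So neighbors keep their order, and every move remains valid. Likewise, by (b), no tree on $[w,X]$ enters or leaves $\kcal$. Hence $\omega^s$ is a path for $\P_0$, with the same $X$ and $G(X)$ as $\omega$.

\paragraph{Comparing path densities}
Let $\Delta=t+6\Lambda^3w\sigma$. By (c), no age moves by more than $\Delta$. In passing from $\omega$ under $\P_t$ to $\omega^s$ under $\P_0$, each function $k_e$ therefore changes only on a set of measure $O(\Delta)$.

In~\eqref{eq:rate}, map the old interval of integration affinely onto the new one. This shows that the rate of a jump is multiplied by $e^{O(\Delta)}$ times the ratio of the lengths of the two intervals. For a terminal edge, the length is at least $1/2$ and the ratio is $e^{O(\Delta)}$. For an internal edge, the ends of the interval are the ages of two nodes. If both are initial, the ratio is $1$. Otherwise they are neighbors, and the ratio is $\exp(O(\Lambda^3\sigma/h_v))$, where $v$ is the one born later. By tameness, each node is present at $O(\Lambda^7)$ jumps.

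The total jump rate is
$$\bar q(G)=\sum_e\iint\mathbf 1\{e^-<u<\min(e^+,z)\}\,\exp\Big(-\int_u^zk_e\Big)\big(k_e(z)-\mathbf 1\{z<e^+\}\big)\,du\,dz .$$
The integrand is at most $4\exp(u-z)$, and it vanishes unless $z\ge-t$ and $u\le\Lambda^3+1$. It changes by a factor $e^{O(\Delta)}$, except when $u$ or $z$ lies in a set of measure $O(\Delta)$. So $\bar q$ changes by $O(\Lambda^3\Delta)$. Altogether,
\begin{equation}\label{eq:dens}
\Big|\ln\frac{f_t(\omega)}{f_0(\omega^s)}\Big|=O\big(\Lambda^4X\Delta+\Lambda^{10}\sigma V\big)=O\big(\Lambda^7tw+\Lambda^{10}w^2\sigma+\Lambda^{10}\sigma V\big)\le1,
\end{equation}
where we used $w\delta\le1$.

\paragraph{Comparing mutation likelihoods}
We check~\eqref{eq:small}, where $\eps$ is the relative change in the length of an edge. For internal edges, $|\eps|\le6\Lambda^3\sigma V=O(\Lambda^{-27})$. Each non-initial node has three neighbors born before it, and it persists for at most $\Lambda^3$. So the internal edges contribute to $\int\eps^2dm$ at most
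$$\mu\,(6\Lambda^3\sigma)^2\cdot3\Lambda^3V=O\big(\Lambda^{-51}\mu\delta^2/w\big)=O(\Lambda^{-51}).$$

Terminal edges matter only for full data, in which case $w^2\le\tau$. They have length at least $\tau/2$, and they change by at most $6\Lambda^3w\sigma\le6\Lambda^{-27}\delta$. So again $|\eps|=O(\Lambda^{-27})$, and their contribution is
$$O\big(\mu X\Lambda^{-54}\delta^2/\tau\big)=O\big(\Lambda^{-51}w^2/\tau\big)=O(\Lambda^{-51}).$$
Thus~\eqref{eq:small} holds. Outside a negligible event, data generated from $\omega$ are at least $1/e$ times as likely under $\omega^s$.

\paragraph{Domination}
Choose $s$ uniformly in $[\sigma,2\sigma]$. Let $\nu'_{ij}$ be what remains of $\nu_{ij}$ after removing the negligible event just described. By~\eqref{eq:dens}, for any set $E$ of observations,
$$\nu'_{ij}(E)\le\frac{e^2}{\sigma}\int_\sigma^{2\sigma}\!\!\int\mathbf 1\{\omega\in\text{class }(i,j)\}\,f_0(\omega^s)\,\P[E\,|\,\omega^s]\,d\omega\,ds .$$
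For fixed $s$, moves and positions, the map $\omega\mapsto\omega^s$ is a translation of the ages. We may therefore substitute $\omega'=\omega^s$.

Now fix $\omega'$, with ages $z'_v$. For its preimage to be in the class, the quantity
$$\min\{z'_v-s\psi_v:\ \psi_v\ge2^i\}$$
must lie in $[-t,0)$. This quantity decreases in $s$ at speed at least $2^i$, so the admissible values of $s$ have measure at most $t/2^i$. We conclude that $\nu'_{ij}\le e^2\rho\,Q_0$.

\paragraph{Decay rate}
By~\eqref{eq:h2} and~\eqref{eq:mass},
$$H^2(Q_0+\nu'_{ij},Q_0)\le e^2\rho\,|\nu_{ij}|\lesssim\frac{t\,2^jw}{2^i\delta}\cdot t\,2^{i-j}=\frac{t^2w}{\delta}.$$
If instead $\rho>1$, the same bound holds for $\nu_{ij}$ itself, by the first inequality in~\eqref{eq:h2}.

There are $O(\Lambda^2)$ nonempty classes with $2^j\le t^{-3}$. By~\eqref{eq:mass}, the remaining classes have total mass $\lesssim t^4w$. These classes and the discarded negligible masses are covered by the first inequality in~\eqref{eq:h2}. Adding all the contributions to~\eqref{eq:reg} by means of~\eqref{eq:h1} proves Lemma~\ref{lem:window}, and with it Theorem~\ref{thm:main}.\qed

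\end{document}
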